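# Limited Revisiting Is Polynomially as Powerful as a Generative Model for MDPs with Realizable $Q^\star$

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) with function approximation can be exponentially easier with a generative model, which samples any state on request, than with ordinary episodes. Li et al. (2021) showed that revisiting earlier states removes this separation when the optimal Q-function is linear and has a sub-optimality gap. We prove that revisiting removes it for every function class.

Suppose that $Q^\star$ lies in a known class $\mathcal F$, and that $G$ generative samples suffice for learning with $\mathcal F$ and with each of its restrictions to fewer states. Then a learner whose only extra power is to undo its last move needs at most $G^{3/2}\log|\mathcal F|$ samples, up to a factor polynomial in the horizon and in the inverse of the additional error. No linearity, gap, completeness or coverage is assumed. The exponent $3/2$ and the factor $\log|\mathcal F|$ are simultaneously optimal up to logarithmic terms, already at horizon two. Conversely, no revisiting learner improves on the least such $G$. When the generative learners find exactly optimal policies, the number of undone moves need not grow with the target accuracy.

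## 1 Introduction

When a Markov decision process (MDP) has too many states to enumerate, RL has to rely on a class of candidate value functions. The most basic assumption is realizability: the optimal Q-function $Q^\star$ belongs to a known class $\mathcal F$. Whether this leads to a sample-efficient algorithm depends on $\mathcal F$, and it also depends on how samples may be drawn. This paper is about the second dependence.

### 1.1 Sampling protocols

Three protocols account for most of the theory.

- *Online RL.* The learner plays episodes from the initial state.
- *Generative model.* The learner may request a transition from any state-action pair, including states that it does not know how to reach (Kearns and Singh, 1999).
- *State revisiting, or local access.* The learner may return to states that it has already seen (Li et al., 2021; Weisz et al., 2021a; Yin et al., 2022).

The generative model is usually the easiest to analyze. A simulator that can save and restore its state provides only the third protocol.

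### 1.2 Sample size barriers and the role of revisiting

The known comparisons concern particular structural assumptions.

- *Online RL can be exponentially weaker than a generative model.* Suppose that $Q^\star$ is linear in known features and has a constant sub-optimality gap. Polynomially many generative samples suffice (Du et al., 2020), whereas online RL needs exponentially many (Wang et al., 2021).
- *Revisiting removes this barrier.* In the same setting, Li et al. (2021) obtained polynomial sample complexity with a number of revisits that is only polylogarithmic in the number of episodes.
- *A similar transfer holds under all-policy linearity.* When every policy has a linear Q-function, Yin et al. (2022) replaced the generative model of Lattimore et al. (2020) by local access.

Both transfers use linear geometry to recognize states at which the current estimate is unreliable. Li et al. (2021) ended by asking how representation and sampling constraints interact in general. In particular, is there a value function class for which jumping to unseen states is essential? If there is none, how much can jumping save?

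### 1.3 Our contributions

We answer both questions. Let $G$ be the largest generative sample complexity of $\mathcal F$ over all restrictions to a subset of the states. A generative bound stated in terms of feature dimension, eluder dimension, gap or number of actions is automatically a bound on $G$.

- *A general equivalence.* For every $\mathcal F$, the sample complexity with revisiting lies between $G$ and $G^{3/2}\log|\mathcal F|$, up to a polynomial in the horizon and the inverse additional error (Proposition 1 and Theorem 1). The upper bound only requires undoing the most recent move. For infinite classes, $|\mathcal F|$ is replaced by a covering number.
- *Few revisits.* If $G$ generative samples identify an exactly optimal policy, then $O((HG)^{3/2}\log|\mathcal F|)$ undone moves suffice at every accuracy, where $H$ is the horizon (Theorem 2).
- *A matching lower bound.* There are classes of horizon two for which every revisiting learner needs $G^{3/2}\log|\mathcal F|$ samples, up to logarithmic factors (Theorem 3).

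These results concern sample complexity. Our algorithms enumerate states and hypotheses, so they are not computationally efficient.

## 2 Model and assumptions

We write $[m]=\{1,\dots,m\}$, and $\mathcal P(\mathcal X)$ for the probability vectors on a finite set $\mathcal X$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 2.1 Basics of Markov decision processes

**Finite-horizon MDP.** The state space $\mathcal S$ is a disjoint union of finite nonempty layers $\mathcal S_1,\dots,\mathcal S_H$, with $\mathcal S_1=\{s_1\}$. We add a terminal layer $\mathcal S_{H+1}=\{\perp\}$, on which all value functions vanish. The action set $\mathcal A$ is finite.

Each pair $x=(s,a)\in\mathcal S_h\times\mathcal A$ has an unknown law for its *outcome* $(R,s')\in[-2,2]\times\mathcal S_{h+1}$. We denote the mean reward by $r(x)$ and the law of $s'$ by $P_x$. For a probability vector $p$ and a function $V$, we write $pV=\sum_{s'}p(s')V(s')$.

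**Policy, value function, and Q-function.** A policy is a map $\pi:\mathcal S\to\mathcal A$, and $V^\pi(s)$ is its expected total reward from $s$. The optimal functions are the unique solution of
$$Q^\star(x)=r(x)+P_xV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).$$
A policy is $\varepsilon$-optimal if $V^\star(s_1)-V^\pi(s_1)\le\varepsilon$. Telescoping along a trajectory gives
$$V^\star(s_1)-V^\pi(s_1)=\mathbb E^\pi\sum_{h=1}^H\big[V^\star(s_h)-Q^\star(s_h,a_h)\big].\tag{1}$$

### 2.2 Key assumptions

**Assumption 1.** The learner knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,1]$, and $Q^\star\in\mathcal F$.

For $f\in\mathcal F$, put $V_f(s)=\max_af(s,a)$. A $\zeta$-cover is a subset of $\mathcal F$ that contains an element within sup-norm distance $\zeta$ of each $f\in\mathcal F$. Its least size is denoted by $\mathcal N(\zeta)$, so $\mathcal N(\zeta)\le|\mathcal F|$.

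Assumption 1 does not restrict the dynamics. For any kernel $P$ and any $f\in\mathcal F$, the mean rewards
$$r_f(x)=f(x)-P_xV_f\in[-1,1]\tag{2}$$
define an MDP with $Q^\star=f$.

**Remark 1 (normalization).** We allow signed rewards so that (2) is always available. An MDP with rewards in $[0,1]$ fits our scale after division by $H$. In the other direction, the map $R\mapsto(R+2)/4$ puts our rewards in $[0,1]$ and turns $f$ into $f/4+(H-h+1)/2$ on layer $h$. Hence generative guarantees proved for rewards in $[0,1]$ can be used here whenever they cover this shifted class. For a linear class, the shift costs one extra feature.

### 2.3 RL under sampling with state revisiting

**Protocols.** A sample is one independent outcome of a pair chosen adaptively by the learner.

- With a *generative model*, any pair may be chosen.
- With *revisiting*, the state must be $s_1$ or a state observed earlier.
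- With *undo*, the learner plays episodes from $s_1$. After each move it either continues from the new state or returns to the state it has just left. Undone moves count as samples.

Undo is a special case of revisiting. We prove the upper bounds for undo and the lower bounds for revisiting. The protocol of Li et al. (2021), which runs every revisit to the end of the horizon, can emulate undo with at most $H$ times as many samples.

**Sample complexity.** Let $T_{\rm gen}(\mathcal F,\varepsilon)$ be the least sample budget with which some generative learner returns an $\varepsilon$-optimal policy with probability at least $3/4$, in every MDP that satisfies Assumption 1. Define $T_{\rm rev}(\mathcal F,\varepsilon)$ in the same way for revisiting.

A direct comparison of these two numbers is uninformative. One can add to the last layer a state whose action values spell out the index of $f$. A generative learner simply reads this index, although no transition need lead there. We therefore ask the generative guarantee to survive the deletion of states.

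Call $\mathcal S'\subseteq\mathcal S$ a *sub-state-space* if it meets every layer. Let $\mathcal F|_{\mathcal S'}$ consist of the restrictions of the members of $\mathcal F$ to $\mathcal S'\times\mathcal A$, viewed as a class for MDPs on $\mathcal S'$. Define
$$G^\star(\mathcal F,\varepsilon)=\max_{\mathcal S'}\,T_{\rm gen}\big(\mathcal F|_{\mathcal S'},\varepsilon\big).\tag{3}$$
Efficient learning with revisiting is impossible unless this quantity is small.

**Proposition 1.** $G^\star(\mathcal F,\varepsilon)\le T_{\rm rev}(\mathcal F,\varepsilon)$.

*Proof.* Take an MDP on $\mathcal S'$ with $Q^\star=f|_{\mathcal S'}$. Give the remaining states arbitrary transitions and the rewards (2). The result is an MDP on $\mathcal S$ with $Q^\star=f$. A revisiting learner never leaves $\mathcal S'$ in this MDP, so it can be run with a generative model for the original one. ∎

## 3 Algorithm and main results

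### 3.1 Algorithm

The algorithm maintains a distribution $\nu$ over a finite cover of $\mathcal F$. We write $\mathbb E_\nu$ for the average over $f\sim\nu$. In each episode it builds a low-value model in which the hypotheses have small Bellman residuals. It steers toward the states at which no such model exists, because these states yield evidence against some hypotheses.

- *Planning.* Set $U(\perp)=0$ and $\mathcal C_{H+1}=\{\perp\}$. For $h=H,\dots,1$ and $x\in\mathcal S_h\times\mathcal A$, compute
$$U(x)=\min_{r\in[-2,2],\ p\in\mathcal P(\mathcal C_{h+1})}\Big\{r+pU+\lambda\,\mathbb E_\nu\big(f(x)-r-pV_f\big)^2\Big\},\tag{4}$$
$$U(s)=\max_aU(s,a),\qquad \mathcal C_h=\{s\in\mathcal S_h:U(s)\le4Hh\}.\tag{5}$$
If $\mathcal C_{h+1}$ is empty, set $U(x)=+\infty$. Otherwise fix a minimizer $(\bar r(x),\bar P_x)$ and define the residuals
$$e_f(x)=f(x)-\bar r(x)-\bar P_xV_f.\tag{6}$$
We call the states in $\mathcal C_h$ *quiet*. Let $\pi(s)$ be a maximizer of $U(s,\cdot)$.

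- *Sampling.* The subroutine $\mathsf{Retry}(x)$ plays $x$ repeatedly. It stops at the first outcome whose next state is not quiet, or after $n$ outcomes. It undoes every move except the last and returns the last outcome $(R,s')$. The step is *recorded* if $s'$ is quiet, and is an *alarm* otherwise.

- *Updating.* A recorded step charges hypothesis $f$ the loss
$$\ell_f=2e_f(x)\tau_f-\tfrac12e_f(x)^2,\qquad\text{where }\tau_f=f(x)-R-V_f(s').\tag{7}$$
An alarm charges nothing.

> **Algorithm 1: penalized value iteration with undo.**
>
> **Inputs:** a finite set $\mathcal F_0\subseteq\mathcal F$ and parameters $\lambda,\eta,n,K$. Let $\nu_1$ be uniform on $\mathcal F_0$.
>
> For $k=1,\dots,K$:
> 1. Compute (4)–(6) with $\nu=\nu_k$, and call the resulting policy $\pi^k$.
> 2. For $h=1,\dots,H$, set $x_h=(s_h,\pi^k(s_h))$ and $(R_h,s_{h+1})\gets\mathsf{Retry}(x_h)$.
> 3. Set $g_k(f)=V_f(s_1)-\lambda\sum_{h\text{ recorded}}\ell_{f,h}$, where $\ell_{f,h}$ is the loss at step $h$.
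> 4. Set $\nu_{k+1}(f)\propto\nu_k(f)\exp(\eta g_k(f))$.

The algorithm never calls a generative learner. It needs only an upper bound on (3).

### 3.2 Theoretical guarantees

Our main result is the following.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\varepsilon\in[0,1]$, $\gamma\in(0,1]$ and $G\ge\max\{1,G^\star(\mathcal F,\varepsilon)\}$, and put $D=G+H^2/\gamma^2$. Run Algorithm 1 with*
$$\lambda=\frac{24H^2D}{\gamma},\qquad \eta=\frac1{256\lambda H},\qquad n=\Big\lceil\frac{62\sqrt{H^3D}}{\gamma}\Big\rceil,\qquad K=\Big\lceil\frac{\log(2\mathcal N(1/n))}{\eta\gamma}\Big\rceil,$$
*and with $\mathcal F_0$ a smallest $(1/n)$-cover. Then*
$$\frac1K\,\mathbb E\sum_{k=1}^K\big(V^\star(s_1)-V^{\pi^k}(s_1)\big)\le\varepsilon+5\gamma,$$
*and the number of samples is at most*
$$C\,\frac{H^{11/2}}{\gamma^3}\,D^{3/2}\log\big(2\mathcal N(1/n)\big).$$

**From average regret to PAC guarantees.** By Markov's inequality, a uniformly chosen $\pi^k$ is $(\varepsilon+6\gamma)$-optimal with probability at least $\gamma/7$. Take one such policy from each of $J=\lceil7\gamma^{-1}\log(2/\delta)\rceil$ independent runs. Estimate each value to within $\gamma/2$ from $O(H^2\gamma^{-2}\log(J/\delta))$ ordinary episodes, and keep the best policy. It is $(\varepsilon+7\gamma)$-optimal with probability at least $1-\delta$. In particular,
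$$T_{\rm rev}(\mathcal F,\varepsilon+7\gamma)\le\mathrm{poly}(H/\gamma)\cdot G^{3/2}\log\big(2\mathcal N(1/n)\big).\tag{8}$$

**Implications.**

- *Equivalence of the protocols.* Consider any family of classes that is closed under restriction and has polynomial log-covering numbers. By (8), it is polynomially learnable with a generative model if and only if it is polynomially learnable with revisiting, or even with undo alone.
- *Transfer of lower bounds.* For such a family, an exponential lower bound against learners with undo implies one against generative learners.
- *A stronger benchmark.* The proof applies the generative learner only to collections of MDPs that share one kernel. Theorem 1 therefore remains true if (3) is measured for generative learners that are told the transition kernel.

**A small number of state revisits.** Algorithm 1 undoes more moves as $\gamma$ decreases. This can be avoided when the generative model finds exactly optimal policies.

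**Theorem 2.** *Suppose that Assumption 1 holds, and let $G\ge\max\{1,G^\star(\mathcal F,0)\}$ and $\gamma,\delta\in(0,1)$. Put $n=\lceil51\sqrt{HG}\rceil$ and $\zeta=\min\{1/n,\ \gamma/(12H)\}$. Some learner with undo returns a $\gamma$-optimal policy with probability at least $1-\delta$ and undoes at most*
$$C\,(HG)^{3/2}\log\big(3\mathcal N(\zeta)/\delta\big)$$
*moves. Its total number of samples is polynomial in $G$, $H$, $1/\gamma$ and $\log(3\mathcal N(\zeta)/\delta)$.*

For a finite class, the number of undone moves is thus bounded independently of $\gamma$.

**Optimality of the bound.** Neither the exponent nor the last factor in (8) can be improved.

**Theorem 3.** *For all integers $N\ge16$ and $L\ge1$, there is a finite class $\mathcal F$ with $H=2$ and*
$$G^\star(\mathcal F,0)\le CN\log^3(NL),\qquad \log|\mathcal F|\le CL\log(NL),$$
*for which the following holds. For every revisiting learner that uses at most $N^{3/2}L/300$ samples, there is an MDP with $Q^\star\in\mathcal F$ and rewards in $[0,1]$ in which the learner's policy is sub-optimal by at least $3/8$ with probability at least $3/4$.*

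The case $L=1$ shows that the exponent $3/2$ is necessary. Taking $L$ exponential in $N$ shows that no bound polynomial in $G$ alone is possible.

**Comparison to the linear case.** To apply Theorem 2, one only has to design a generative learner. We illustrate this with nonlinear classes that have a gap.

Say that $\mathcal F$ has gap $\Delta$ if $V_f(s)-f(s,a)\in\{0\}\cup[\Delta,1]$ for all $f,s,a$. Call a sequence of pairs $x_1,x_2,\dots$ in one layer *independent* if for each $i$ there are $f,f'\in\mathcal F$ with
$$\sum_{j<i}\big(f(x_j)-f'(x_j)\big)^2\le(\Delta/3)^2\quad\text{and}\quad|f(x_i)-f'(x_i)|>\Delta/3.$$
Let $d_E\ge1$ bound the length of such sequences. The eluder dimension of Russo and Van Roy (2013) at scale $\Delta/3$ is one such bound.

**Corollary 1.** *If $\mathcal F$ has gap $\Delta$, then $G^\star(\mathcal F,0)\le CH^4d_E^2\Delta^{-2}\log(2Hd_E)$, and Theorem 2 applies with this value of $G$.*

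In the $d$-dimensional setting of Li et al. (2021), one has $d_E=O(d\log(2d/\Delta))$ and $\log\mathcal N(\zeta)=O(dH\log(2d/\zeta))$. This recovers their polynomial sample complexity, with a number of revisits that depends only logarithmically on the accuracy. For that class, their algorithm has smaller polynomial factors and is computationally efficient.

## 4 Additional related works

**Local access.** Weisz et al. (2021a) plan efficiently with local access when $V^\star$ is linear and there are constantly many actions. Mhammedi et al. (2024) show that resets make $Q^\star$-realizability sufficient under coverability, which is a condition on the dynamics. Weisz et al. (2022) separate local from global access exponentially, but their local learner sees features only at visited states. Here both learners know $\mathcal F$ everywhere, so only the sampling protocol differs.

**Policy classes.** The closest class-independent comparison that we know concerns agnostic policy learning. Jia et al. (2023) characterize its generative sample complexity by the spanning capacity. Their upper bound uses trajectory trees, which need only local access. Krishnamurthy et al. (2025) and Li et al. (2026) study further protocols for that problem. Trajectory trees do not exploit value realizability, and they can be exponentially large for linear classes.

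**General complexity measures.** The decision-estimation coefficient (Foster et al., 2021) weighs sub-optimality against distinguishability from a reference model. Foster et al. (2023) and Liu et al. (2025) give versions that pay only for the size of a value class in online RL; see also Chen and Rakhlin (2025). Objective (4) follows the same principle. Those works study one protocol at a time. Our comparison between protocols comes from the truncation (5), which produces a sub-state-space on which the generative guarantee applies.

**Origins of the techniques.** Recursion (4) is a penalized form of robust dynamic programming (Iyengar, 2005). The optimistic term in the exponential weights comes from Zhang (2022). The loss (7) uses the dual form of the squared Bellman error, as in Dai et al. (2018). Resampling upon reaching an unreliable state is the idea of Li et al. (2021) and Yin et al. (2022). Our hard instance hides a value behind many actions, as in Weisz et al. (2021b), and uses the secret sharing scheme of Shamir (1979).

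## 5 Analysis

We begin with notation and two lemmas used in both upper bounds.

A *reference model* on a sub-state-space $\mathcal S'$ consists of mean rewards $\bar r(x)\in[-2,2]$ and a kernel $\bar P$ on $\mathcal S'$. Define its residuals $e_f$ by (6). Let $M_f$ be the MDP on $\mathcal S'$ with kernel $\bar P$ and mean rewards $\bar r+e_f$, where each reward takes the values $\pm2$ independently of the next state. These means are the ones in (2). Thus $M_f$ is well defined and its optimal Q-function is $f|_{\mathcal S'}$.

The first lemma is our only use of the generative guarantee.

**Lemma 1.** *Let $G\ge\max\{1,G^\star(\mathcal F,\varepsilon)\}$. Fix a reference model on $\mathcal S'$ and a finitely supported distribution $\mu$ on $\mathcal F$ such that $\mathbb E_\mu e_f(x)^2\le1/(4G)$ for all $x\in\mathcal S'\times\mathcal A$. Then some policy is $\varepsilon$-optimal in $M_f$ for a set of $f$ of $\mu$-probability greater than $1/2$.*

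The second lemma controls the bias caused by ignoring alarms.

**Lemma 2.** *Let $n\ge2$ and $\|f^\circ-Q^\star\|_\infty\le1/n$. For one call to $\mathsf{Retry}(x)$, any fixed set of quiet states, and any fixed $e\in\mathbb R$ and $c>0$,*
$$\mathbb E\big[\mathbf 1\{\text{recorded}\}\,(2e\tau_{f^\circ}-ce^2)\big]\le\frac{80}{cn^2}.$$

Both lemmas are proved in Appendix A. We also note that $|e_f|\le3$ and $|\tau_f|\le3$, so
$$|\ell_f|\le8|e_f|\le24.\tag{9}$$

### 5.1 Main steps for proving Theorem 1

In Steps 1 and 2 we fix an episode and drop its index. Put $W(s)=\min\{U(s),4Hh\}$ for $s\in\mathcal S_h$, so that $W(\perp)=0$.

**Step 1: showing that the planned value is optimistic.** We claim that
$$\mathbb E_\nu V_f(s_1)\le W(s_1)+\varepsilon+2\gamma.\tag{10}$$
If $s_1$ is not quiet, then $W(s_1)=4H$ and the claim is immediate.

Suppose that $s_1$ is quiet. A quiet state has finite $U$, so the next layer also contains a quiet state. Hence $\mathcal S'=\mathcal C_1\cup\dots\cup\mathcal C_H$ is a sub-state-space, and the minimizers in (4) form a reference model on it. Write $\bar V^{\pi'}$ and $\bar{\mathbb E}^{\pi'}$ for the value and the expectation under a policy $\pi'$ in this model.

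The penalty in (4) is nonnegative. Backward induction therefore gives
$$-2(H-h+1)\le\bar V^{\pi'}(s)\le U(s)\qquad\text{for all }s\in\mathcal C_h\text{ and all }\pi'.$$
It follows that, for every $x\in\mathcal S'\times\mathcal A$,
$$\mathbb E_\nu e_f(x)^2=\frac{U(x)-\bar r(x)-\bar P_xU}{\lambda}\le\frac{4H^2+2H}{\lambda}\le\frac{\gamma}{4D}.\tag{11}$$

Put $v=U(s_1)+\varepsilon+\gamma$ and $\mathcal B=\{f\in\mathcal F_0:V_f(s_1)>v\}$. Suppose for contradiction that $\nu(\mathcal B)\ge\gamma$, and let $\mu=\nu(\cdot\mid\mathcal B)$. By (11), $\mathbb E_\mu e_f(x)^2\le1/(4D)$ on $\mathcal S'\times\mathcal A$. Lemma 1 then provides a policy $\pi'$ such that, with $\mu$-probability greater than $1/2$,
$$\bar{\mathbb E}^{\pi'}\sum_he_f(x_h)=V^{\pi'}_{M_f}(s_1)-\bar V^{\pi'}(s_1)\ge V_f(s_1)-\varepsilon-U(s_1)>\gamma.$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\mathbb E_\mu\Big(\bar{\mathbb E}^{\pi'}\sum_he_f(x_h)\Big)^2\le\frac{H^2}{4D}\le\frac{\gamma^2}4.$$
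These two statements are incompatible, so $\nu(\mathcal B)<\gamma\le1$.

In particular, some hypothesis lies outside $\mathcal B$, which forces $v\ge0$. Since $V_f\le1$, we obtain $\mathbb E_\nu V_f(s_1)\le v+\nu(\mathcal B)\le v+\gamma$. This is (10).

**Step 2: bounding the planned value along the sampled path.** Consider a recorded step $h$. The reward $R_h$ and the point mass at $s_{h+1}$ form a feasible point of (4). The derivative of the objective from the minimizer toward this point is nonnegative:
$$R_h+U(s_{h+1})-\bar r(x_h)-\bar P_{x_h}U+2\lambda\,\mathbb E_\nu[e_f(\tau_f-e_f)]\ge0.$$
Here $e_f$ and $\tau_f$ refer to step $h$. Since $W(s_h)\le U(s_h)=U(x_h)$ and $W(s_{h+1})=U(s_{h+1})$, this yields
$$W(s_h)\le R_h+W(s_{h+1})+\lambda\,\mathbb E_\nu[2e_f\tau_f-e_f^2].\tag{12}$$
At an alarm we have $W(s_{h+1})=4H(h+1)$, and so
$$W(s_h)\le W(s_{h+1})-4H.\tag{13}$$

To compare these rewards with the value of $\pi$, generate in advance $n$ independent outcomes of $(s,\pi(s))$ for every state $s$. Following the $n$-th outcome at each state gives an ordinary trajectory of $\pi$. Its return $Y$ satisfies $Y\ge-2H$ and has mean $V^\pi(s_1)$ given the earlier episodes.

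If no alarm occurs, the learner follows exactly this trajectory. If an alarm occurs, the recorded rewards sum to at most $2H$. In both cases,
$$\sum_{h\text{ recorded}}R_h-4H\cdot\#\{\text{alarms}\}\le Y.$$
Summing (12) and (13) over the episode and using (10), we obtain
$$\mathbb E_\nu\Big[V_f(s_1)-\lambda\sum_{h\text{ recorded}}\big(2e_f\tau_f-e_f^2\big)\Big]\le Y+\varepsilon+2\gamma.\tag{14}$$

**Step 3: analyzing the exponential weights.** By (9), $\eta|g_k(f)|\le1$. By (9) and the Cauchy–Schwarz inequality,
$$\eta g_k(f)^2\le2\eta+128\,\eta\lambda^2H\sum_{h\text{ recorded}}e_f^2=2\eta+\frac\lambda2\sum_{h\text{ recorded}}e_f^2.$$
Let $Y_k$ be the return $Y$ of episode $k$. Combining the last display with (7) and (14) gives
$$\mathbb E_{\nu_k}[g_k+\eta g_k^2]\le Y_k+\varepsilon+2\gamma+2\eta.$$

Choose $f^\circ\in\mathcal F_0$ with $\|f^\circ-Q^\star\|_\infty\le1/n$. The update rule implies
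$$\exp\Big(\eta\sum_kg_k(f^\circ)\Big)\le\sum_{f\in\mathcal F_0}\exp\Big(\eta\sum_kg_k(f)\Big)=|\mathcal F_0|\prod_k\mathbb E_{\nu_k}\exp(\eta g_k).$$
We take logarithms and use $\exp(y)\le1+y+y^2$ for $|y|\le1$. This gives
$$\sum_{k=1}^Kg_k(f^\circ)\le\frac{\log|\mathcal F_0|}{\eta}+\sum_{k=1}^KY_k+K(\varepsilon+2\gamma+2\eta).\tag{15}$$

**Step 4: regret and sample complexity.** The residual $e_{f^\circ}(x_h)$ is determined before $\mathsf{Retry}(x_h)$ is called. Lemma 2 with $c=1/2$, applied conditionally at each step, shows that
$$\mathbb E\,g_k(f^\circ)\ge V^\star(s_1)-\frac1n-\frac{160\lambda H}{n^2}\ge V^\star(s_1)-\frac1n-\gamma.$$
Take expectations in (15), and recall that $\log|\mathcal F_0|\le\eta\gamma K$. The expected average regret is at most
$$\varepsilon+4\gamma+2\eta+\frac1n\le\varepsilon+5\gamma.$$
The algorithm draws at most $KHn$ samples, which is the stated bound. ∎

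### 5.2 Analysis for the number of revisits (proof of Theorem 2)

**Step 1: the learner.** Let $\mathcal F_0$ be a smallest $\zeta$-cover, and let $f^\circ\in\mathcal F_0$ be within $\zeta$ of $Q^\star$. Put
$$\kappa=\frac1{256},\qquad K=\big\lceil2048\,G\log(3|\mathcal F_0|/\delta)\big\rceil.$$
Each hypothesis starts with weight one. The learner runs $K$ rounds, and stops early if all weights become zero.

In each round, let $\nu$ be the normalized weights. Define the quiet states backward from $\mathcal C_{H+1}=\{\perp\}$ by
$$\sigma^2(x)=\min_{r\in[-2,2],\ p\in\mathcal P(\mathcal C_{h+1})}\mathbb E_\nu\big(f(x)-r-pV_f\big)^2,\qquad \mathcal C_h=\Big\{s\in\mathcal S_h:\max_a\sigma^2(s,a)<\frac1{4G}\Big\}.$$
An empty minimum is $+\infty$. The residuals $e_f(x)$ now refer to the minimizers of this problem.

A *descent* starts at a state that is not quiet. It picks an action with $\sigma^2(x)\ge1/(4G)$ and calls $\mathsf{Retry}(x)$. After an alarm, it repeats this from the new state. At the first recorded step, it multiplies each weight by $\exp(-\kappa\ell_f)$ and ends the round. A recorded step occurs by layer $H$, because $\perp$ is quiet.

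If $s_1$ is not quiet, the round is a descent from $s_1$.

If $s_1$ is quiet, the minimizers form a reference model on the quiet states. The inequality defining $\mathcal C_h$ is strict, so we can perturb this model to give every transition full support on the next quiet layer while keeping all mean squared residuals below $1/(4G)$. Apply Lemma 1 to the perturbed model with $\varepsilon=0$. It gives a policy $\pi$ that is optimal in $M_f$ for a set $\mathcal R$ of hypotheses with $\nu(\mathcal R)>1/2$. By (1) and full support, $\pi$ is greedy for every $f\in\mathcal R$ at every quiet state. Extend $\pi$ arbitrarily to the other states.

The learner now plays $\pi$ for $\lceil3H\gamma^{-1}\log(3K/\delta)\rceil$ ordinary episodes. If it reaches a state that is not quiet, it starts a descent there. If it never does, it stores $\pi$ as a candidate and *retires* the hypotheses in $\mathcal R$ by setting their weights to zero.

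At the end, the learner estimates the value of each candidate to within $\gamma/4$ from ordinary episodes, with total failure probability at most $\delta/3$. It returns the best candidate.

**Step 2: the total weight decays.** At the recorded step of a descent, first-order optimality gives $\mathbb E_\nu[e_f\tau_f]\ge\mathbb E_\nu e_f^2\ge1/(4G)$, exactly as in Step 2 of Section 5.1. By (9), $\kappa\ell_f^2\le e_f^2/4$ and $\kappa|\ell_f|\le1$. Therefore
$$\mathbb E_\nu\exp(-\kappa\ell_f)\le1-\kappa\,\mathbb E_\nu\big[2e_f\tau_f-\tfrac34e_f^2\big]\le\exp\Big(-\frac{\kappa}{4G}\Big).$$
A retirement at least halves the total weight. Hence every round multiplies the total weight by at most $\exp(-\kappa/(4G))$.

**Step 3: the hypothesis $f^\circ$ is retired.** Let $\Lambda$ be the total loss charged to $f^\circ$. At a recorded step,
$$\exp(\kappa\ell_{f^\circ})\le1+\kappa\big(2e_{f^\circ}\tau_{f^\circ}-\tfrac14e_{f^\circ}^2\big).$$
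There are at most $HK$ calls to $\mathsf{Retry}$. Applying Lemma 2 with $c=1/4$ conditionally to each call gives
$$\mathbb E\exp(\kappa\Lambda)\le\Big(1+\frac{320\kappa}{n^2}\Big)^{HK}\le\exp\Big(\frac{\kappa K}{8G}\Big).$$
If $f^\circ$ is never retired, all $K$ rounds are played, and Step 2 implies $\exp(-\kappa\Lambda)\le|\mathcal F_0|\exp(-\kappa K/(4G))$. By Markov's inequality, this has probability at most $|\mathcal F_0|\exp(-\kappa K/(8G))\le\delta/3$.

**Step 4: accuracy and cost.** A policy that leaves the quiet states with probability greater than $\gamma/(3H)$ passes its test with probability at most $\delta/(3K)$. Thus, with probability at least $1-\delta/3$, no such policy becomes a candidate.

The candidate that retires $f^\circ$ is greedy for $f^\circ$ at the quiet states of its round. Each term of (1) is at most $2\zeta$ at those states and at most $1$ elsewhere. Its sub-optimality is therefore at most $2\zeta H+\gamma/3\le\gamma/2$. The final selection loses at most another $\gamma/2$.

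Only descents undo moves, so at most $KHn$ moves are undone. The tests and the final evaluation use $O(KH^3\gamma^{-2}\log(3K/\delta))$ further samples. ∎

### 5.3 Main steps for proving Theorem 3

The optimal action is a secret $z$, whose shares are hidden behind doors that open with probability $N^{-1/2}$. A generative learner bypasses the doors. If the states behind them are deleted, the doors themselves reveal enough about $z$.

**Step 1: the class.** Let $q=2^t$ be the least power of two with $q\ge N^2L$, so that $t\ge8$. Put $\rho=N^{-1/2}\le1/4$. Identify the field $\mathbb F_q$ with $\{0,1\}^t$, and fix distinct nonzero points $\alpha_1,\dots,\alpha_{3L}\in\mathbb F_q$.

A *site* is a pair $j=(l,i)\in[3L]\times[N]$, and $l$ is its *block*. Site $j$ has $4t$ *doors* $c=(j,b)$, with $b\in[4t]$. Each door has a *pattern* $\chi_c:\mathbb F_q\to\{0,1\}$.

Put $m=162Nt$. A *$j$-predictor* is a function
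$$w\mapsto\mathbf 1\{\chi^{(1)}(w)+\dots+\chi^{(m)}(w)\ge y\},$$
where $y\in\mathbb R$ and each summand is either zero or the pattern of a door at a site other than $j$. Repeated summands are allowed. We choose the patterns according to the next lemma, which is proved in Appendix A.

**Lemma 3.** *There are patterns such that, for every site $j$ and all $j$-predictors $\hat\chi_1,\dots,\hat\chi_{4t}$, fewer than $6mt$ points $w\in\mathbb F_q$ satisfy $\hat\chi_b(w)=\chi_{(j,b)}(w)$ for all $b\in[4t]$.*

The second layer consists of a blank state $o$ and all pairs $(c,u)$, where $c$ is a door and $u\in\mathbb F_q\cup\{*\}$ is a *label*. The actions are $\mathsf{guess}(w)$ for $w\in\mathbb F_q$, $\mathsf{open}(c)$ for each door $c$, and $\mathsf{read}(v)$ for $v\in[t]$.

A hypothesis is indexed by $\theta=(\psi,i_1,\dots,i_{3L})$, where $\psi$ is a polynomial over $\mathbb F_q$ of degree at most $L$ and each $i_l\in[N]$. Its *secret* is $z=\psi(0)$. The correct label of site $(l,i)$ is
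$$u_\theta(l,i)=\begin{cases}\psi(\alpha_l)&\text{if }i=i_l,\\ *&\text{otherwise.}\end{cases}$$
We call $\psi(\alpha_l)$ the *share* of block $l$. The function $f_\theta$ equals $1/2$ except for the entries
$$\begin{aligned}
f_\theta\big(s_1,\mathsf{guess}(z)\big)&=1,\\
f_\theta\big(s_1,\mathsf{open}(c)\big)&=\tfrac12+\tfrac\rho2\chi_c(z),\\
f_\theta\big((c,u),\mathsf{guess}(z)\big)&=\tfrac12+\tfrac12\chi_c(z),\\
f_\theta\big((c,u),\mathsf{read}(v)\big)&=\tfrac12z_v\qquad\text{if }c=(j,b)\text{ and }u\ne u_\theta(j).
\end{aligned}$$
Thus a state with a wrong label spells out the secret. The state values are
$$V_{f_\theta}(s_1)=1,\qquad V_{f_\theta}(o)=\tfrac12,\qquad V_{f_\theta}(c,u)=\tfrac12+\tfrac12\chi_c(z).$$
The class $\mathcal F=\{f_\theta\}$ satisfies $\log|\mathcal F|\le(L+1)\log q+3L\log N\le CL\log(NL)$.

**Step 2: a generative learner for every restriction.** Fix $\mathcal S'$ and any MDP on it with $Q^\star=f_\theta|_{\mathcal S'}$. The policy that always plays $\mathsf{guess}(w)$ has value $1$ if $w=z$, and value at most $1/2$ otherwise. Given a list of distinct candidates that contains $z$, we can therefore find $z$ with probability at least $0.95$ using $O(t)$ episodes per candidate.

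It remains to produce, from $O(Nt^2)$ samples, a list of size $O(Nt^2)$ that contains $z$ with probability at least $0.9$. The learner knows $\mathcal S'$, so it knows which of the following cases holds.

*Case A: every site has a state in $\mathcal S'$.* Fix one such state for each site. Call a site *wrong for $\theta$* if the label of this state differs from the correct one.

Suppose that two hypotheses each have fewer than $L$ wrong sites. Then at least $L+2$ blocks contain no wrong site for either of them. Their shares agree on these blocks, so their polynomials coincide. Hence all hypotheses with fewer than $L$ wrong sites have the same secret. Put this secret on the list, if it exists.

Next, draw $12N$ sites independently and uniformly. At each chosen state, estimate the mean reward of every $\mathsf{read}$ action from $O(t)$ samples, round it to $0$ or $1/2$, and add the resulting bit string to the list.

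If the true $\theta$ has at least $L$ wrong sites, they form at least a $1/(3N)$ fraction of all sites. One of them is then drawn except with probability $\exp(-4)$. Mean rewards equal $Q^\star$ in the last layer, so the first wrong site drawn yields $z$ with probability at least $0.98$. The list contains $z$ with probability at least $0.9$.

*Case B: some site $j$ has no state in $\mathcal S'$.* Write $\chi_{s'}=\chi_c$ for $s'=(c,u)$, and $\chi_o=0$. The Bellman equation for $\mathsf{open}(j,b)$ at $s_1$ reads
$$\rho\,\chi_{(j,b)}(z)=\mathbb E\big[2R+\chi_{s'}(z)\big].$$
For each $b\in[4t]$, draw $m$ outcomes of this pair. Let $\hat\chi_b(w)=1$ if the sample mean of $2R+\chi_{s'}(w)$ is at least $\rho/2$, and let $\hat\chi_b(w)=0$ otherwise. Every successor lies in $\mathcal S'$, so $\hat\chi_b$ is a $j$-predictor.

List all $w$ with $\hat\chi_b(w)=\chi_{(j,b)}(w)$ for every $b$. By Lemma 3, the list has fewer than $6mt=O(Nt^2)$ members. The variable $2R+\chi_{s'}(z)$ lies in $[-4,5]$. By Hoeffding's inequality, the list misses $z$ with probability at most
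$$4t\cdot2\exp(-m\rho^2/162)=8t\exp(-t)<0.1.$$

In both cases, $O(Nt^3)$ samples give an optimal policy with probability at least $3/4$. Hence $G^\star(\mathcal F,0)\le CN\log^3(NL)$.

**Step 3: the hard MDPs for revisiting.** Given $\theta$, let $\mathsf{open}(c)$ at $s_1$, with $c=(j,b)$, lead to $(c,u_\theta(j))$ with probability $\rho$ and to $o$ otherwise. All other actions at $s_1$ lead to $o$. Use the deterministic rewards (2), so that $Q^\star=f_\theta$. These rewards lie in $[0,1]$.

Only states with correct labels are reachable. Every reachable pair whose action is not $\mathsf{guess}(z)$ therefore pays $0$ in the first layer and $1/2$ in the second. A policy that does not play $\mathsf{guess}(z)$ at $s_1$ has value at most $5/8$.

Draw $\theta$ uniformly, and fix a revisiting learner with budget $T\le N^{3/2}L/300$. We may condition on its random seed. Call its transcript *uninformative* if it shows the shares of at most $L$ blocks, never queries $\mathsf{guess}(z)$, and ends with a policy that does not play $\mathsf{guess}(z)$ at $s_1$.

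Compare this with a *null experiment*. There the positions $i_l$, the shares and $z$ are all independent and uniform. The transitions are as above, and the rewards are always $0$ in the first layer and $1/2$ in the second.

Given $\psi(0)$, the values of a uniform $\psi$ at any $L$ nonzero points are independent and uniform. Hence, conditionally on $z$ and the positions, each uninformative transcript has the same probability in the two experiments. It suffices to show that the null transcript is uninformative with probability at least $3/4$.

**Step 4: bounding the information in the null experiment.** The null transcript is independent of $z$. The probability that $\mathsf{guess}(z)$ is queried, or is the first action of the output policy, is thus at most $(T+1)/q\le1/20$.

Say that a site is *entered* when one of its doors first leads to a state other than $o$. The expected number of entered sites is at most $\rho T$.

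Fix a block $l$. Until site $(l,i_l)$ is entered, the run agrees with a run in which all labels of this block are $*$. The latter run is independent of $i_l$. So $(l,i_l)$ is among the first $\lfloor N/30\rfloor$ entered sites of its block with probability at most $1/30$.

The expected number of blocks with more than $N/30$ entered sites is at most $30\rho T/N$. Consequently, the expected number of shares seen is at most
$$\frac{3L}{30}+\frac{30\rho T}{N}\le\frac L5.$$
By Markov's inequality, more than $L$ shares are seen with probability at most $1/5$.

The transcript is therefore uninformative with probability at least $1-1/20-1/5=3/4$. This holds on average over $\theta$, and hence for some $\theta$. ∎

## 6 Discussion

Under $Q^\star$-realizability, a generative guarantee that survives the deletion of states can always be obtained by undoing single moves. In the worst case, the price is a power $3/2$ and a factor $\log|\mathcal F|$. The result of Li et al. (2021) is thus an instance of a phenomenon that needs neither linearity nor a gap. By Wang et al. (2021), no such statement holds for ordinary online RL.

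Several questions remain. We have not optimized the factors of $H$ and $1/\gamma$, and our hard instance uses many actions, so the best exponent for a constant number of actions is open. Our theorems also do not cover assumptions that constrain the dynamics directly, such as Bellman completeness or all-policy realizability. Finally, it would be useful to know for which classes a computationally efficient generative learner has a computationally efficient counterpart with revisiting.

## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Let $r_f=\bar r+e_f\in[-1,1]$ be the mean reward of $M_f$. Let $M_0$ have the same kernel and $\pm2$-valued rewards with mean $r_0=\mathbb E_\mu r_f$. The mean minimizes squared deviation, so for every $x$,
$$\mathbb E_\mu\big(r_f(x)-r_0(x)\big)^2\le\mathbb E_\mu e_f(x)^2\le\frac1{4G}.$$

In each of these MDPs, the reward equals $+2$ with probability $1/2+r(x)/4\in[1/4,3/4]$. We have $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. Thus the divergence between the outcome laws of $M_0$ and $M_f$ at $x$ is at most $(r_0(x)-r_f(x))^2/3$.

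Take a generative learner for $\mathcal F|_{\mathcal S'}$ that uses at most $G$ samples, and let $\hat\pi$ be its output. Let $\mathbb P_0$ and $\mathbb P_f$ be the laws of its transcript in $M_0$ and $M_f$. By the chain rule,
$$\mathbb E_\mu\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_f)\le\mathbb E_0\sum_{\text{queries }x}\frac{\mathbb E_\mu(r_0(x)-r_f(x))^2}{3}\le\frac1{12}.$$
Pinsker's and Jensen's inequalities give $\mathbb E_\mu\mathrm{TV}(\mathbb P_0,\mathbb P_f)\le24^{-1/2}<1/4$.

The learner succeeds in each $M_f$ with probability at least $3/4$. Hence
$$\mathbb E_0\,\mu\{f:\hat\pi\text{ is }\varepsilon\text{-optimal in }M_f\}>\tfrac12,$$
and some realization of $\hat\pi$ has the required property. ∎

### A.2 Proof of Lemma 2

Let $\omega$ be the probability that one outcome of $x$ has a next state that is not quiet. If $\omega=1$, the step is never recorded and there is nothing to prove.

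Otherwise the step is recorded with probability $(1-\omega)^n$. Given this event, the returned outcome is distributed as a single outcome conditioned on a quiet next state.

For a single outcome, $\xi=Q^\star(x)-R-V^\star(s')$ has mean zero and satisfies $|\xi|\le3$. Therefore $|\mathbb E[\xi\mid s'\text{ quiet}]|\le3\omega/(1-\omega)$. Since $|\tau_{f^\circ}-\xi|\le2/n$, the number $\beta=\mathbb E[\tau_{f^\circ}\mid\text{recorded}]$ satisfies
$$(1-\omega)^n\beta^2\le18\,\omega^2(1-\omega)^{n-2}+\frac8{n^2}\le\frac{80}{n^2}.$$
The last inequality holds because $\omega^2(1-\omega)^{n-2}$ is maximized at $\omega=2/n$, where it is at most $4/n^2$. The lemma follows from $2e\beta-ce^2\le\beta^2/c$. ∎

### A.3 Proof of Lemma 3

Choose all values $\chi_c(w)$ as independent fair bits. Fix a site $j$ and condition on the patterns at the other sites.

There are $12LNt<q^2$ doors, so there are at most $q^{2m}$ possible sums of $m$ summands. Each sum yields at most $q+1\le q^m$ threshold functions. Hence there are at most $2^{3mt}$ $j$-predictors, and at most $2^{12mt^2}$ tuples of $4t$ predictors.

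There are at most $2^{6mt^2}$ sets of $6mt$ points. A given tuple agrees with the patterns of site $j$ on a given set with probability $2^{-24mt^2}$. There are at most $2^t$ sites. By the union bound, the conclusion fails with probability at most
$$2^{\,t+12mt^2+6mt^2-24mt^2}<1.\qquad∎$$

### A.4 Proof of Corollary 1

The gap and the bound $d_E$ are inherited by every restriction, so it is enough to describe a generative learner for $\mathcal F$. The learner treats the layers in the order $H,\dots,1$. Suppose that it has found an optimal action at every state in the layers after $h$.

Put $\alpha=\Delta/(6\sqrt{d_E})$ and start with all of $\mathcal F$. While two surviving functions differ by more than $\Delta/3$ at some pair $x$ of layer $h$, do the following. Estimate $Q^\star(x)$ to within $\alpha$ by rollouts that use the known optimal actions. Then discard every function whose value at $x$ is farther than $\alpha$ from the estimate.

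Any two survivors differ by at most $2\alpha$ at each earlier pair, and $d_E(2\alpha)^2=(\Delta/3)^2$. If $d_E+1$ pairs were chosen, they would therefore form an independent sequence. So the loop ends after at most $d_E$ estimates.

If all estimates are accurate, then $Q^\star$ survives, and every survivor is within $\Delta/3$ of $Q^\star$ on layer $h$. A greedy action of any survivor loses at most $2\Delta/3$, so it is optimal by the gap assumption.

Returns lie in $[-2H,2H]$. By Hoeffding's inequality, $O(H^2\alpha^{-2}\log(2Hd_E))$ rollouts per estimate make all of the at most $Hd_E$ estimates accurate with probability at least $3/4$. Each rollout uses at most $H$ samples, which gives the stated bound. ∎
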